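\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\O{\mathcal{O}}
\def\L{\mathcal{L}}
\def\R{\mathbb{R}}

\begin{document}
\title{Stackelberg strategy for a degenerate parabolic equation with missing data: when can the leader reach zero?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a one-dimensional, weakly or strongly degenerate parabolic equation with unknown initial condition. A follower acts on $\O$ and solves a low-regret problem on $\O_d$, with a target that decays at a prescribed exponential rate at the final time. A leader acts on a set $\omega$ meeting $\O_d$. When the three sets are intervals, $\omega\subset\O$ and the potential is independent of time, we prove that the state issued from zero can be brought to rest for all such targets if and only if every interior endpoint of $\O\cap\O_d$ lies in $\overline\omega$. In that case the follower's cost parameter is arbitrary, the leader is bounded uniformly in the regret parameter, and the no-regret follower is covered. Otherwise the problem is unsolvable for every nonzero nonnegative target with that decay. This disproves a theorem of Djomegne, Kenne and Foko Tiomela in its stated generality. We also prove that the state issued from the worst initial datum can be brought to rest for arbitrary open sets with $\omega\cap\O_d\neq\emptyset$, all bounded potentials, and all positive cost and regret parameters.
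\end{abstract}

\section{Introduction}

Fix $T>0$, $\Omega=(0,1)$ and nonempty open sets $\omega,\O,\O_d\subset\Omega$. We assume throughout that
\[
\omega\cap\O_d\neq\emptyset .
\]
The products of $(0,T)$ with $\Omega,\omega,\O,\O_d$ are written $Q,\omega_T,\O_T,\O_d^T$. We study the equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-(k(x)y_x)_x+a_0y=v\chi_\O+h\chi_\omega&\mbox{in }Q,\\
y(t,1)=0,\quad\mbox{and}\quad y(t,0)=0\ \mbox{ or }\ (ky_x)(t,0)=0&\mbox{on }(0,T),\\
y(0,\cdot)=g&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
whose solution is denoted by $y(h;v,g)$. Here $a_0\in L^\infty(Q)$, $h$ is the leader, $v$ is the follower, and $g\in L^2(\Omega)$ is unknown. The coefficient $k$ vanishes at $0$, the model being $k(x)=x^\alpha$ with $0<\alpha<2$. The hypotheses on $k$, which also select the condition at $x=0$, are given in Section \ref{well}. One may think of $y$ as a population density whose initial value has not been measured.

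Hierarchic control of PDEs goes back to J.-L. Lions \cite{Lions94}, who also introduced low-regret and no-regret controls \cite{Lions92}. Leaders with a null controllability objective were studied in \cite{AFS}, and in the presence of a disturbance in \cite{HT}. Degenerate equations with known initial data are treated in \cite{AAF,DKDZ,GLY,GYZ}. A low-regret follower was first combined with such a leader for the heat equation \cite{FMN} and for a population model \cite{MKD}. The closest work to ours, and the only one we know of on this problem for \eqref{eq}, is that of Djomegne, Kenne and Foko Tiomela \cite{DKF}. We keep their formulation.

Given $\mu>0$, $\gamma\ge0$ and a target $z_d\in L^2(\O_d^T)$, set
\begin{align*}
J(h;v,g)&=\|y(h;v,g)-z_d\|^2_{L^2(\O_d^T)}+\mu\|v\|^2_{L^2(\O_T)},\\
J_1(h;v,g)&=J(h;v,g)-J(0;0,g)-\gamma\|g\|^2_{L^2(\Omega)}.
\end{align*}

\begin{problem}\label{pb1}
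Given $h\in L^2(\omega_T)$, find the control $v^\gamma(h)\in L^2(\O_T)$ that minimizes
\[
v\longmapsto\sup_{g\in L^2(\Omega)}J_1(h;v,g).
\]
\end{problem}

\begin{problem}\label{pb2}
Find the control $h$ of least norm in $L^2(\omega_T)$ among those satisfying
\begin{equation}\label{null}
y(T,\cdot\,;h;v^\gamma(h),0)=0\quad\mbox{in }\Omega.
\end{equation}
\end{problem}

The follower is called a low-regret control if $\gamma>0$ and a no-regret control if $\gamma=0$.

Theorem 1.2 of \cite{DKF} concerns weak degeneracy, $\gamma>0$ and $\omega\subsetneq\O$. It asserts that Problem \ref{pb2} is solvable for every target that decays fast enough at $T$. Its proof takes $\mu$ large, with a threshold depending on $\gamma$, and the case $\gamma=0$ is left aside there. We show that the size of $\mu$ and $\gamma$ is irrelevant, but that a further geometric condition is needed. For intervals and time-independent potentials we determine this condition exactly.

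\subsection{Main results}

We write
\[
\L u=u_t-(ku_x)_x+a_0u,\qquad \L^*u=-u_t-(ku_x)_x+a_0u.
\]
Equations posed on all of $\Omega$ carry the boundary conditions of \eqref{eq}. We begin with the follower. Part (a) below is the characterization obtained in \cite{DKF}, with $p$ rescaled.

\begin{theorem}\label{theo1}
Let $h\in L^2(\omega_T)$.

(a) If $\gamma>0$, Problem \ref{pb1} has a unique solution. It is characterized by $v^\gamma(h)=-q/\mu$ in $\O_T$, where
\begin{equation}\label{os}
\left\{\begin{array}{ll}
\L y=-\frac1\mu q\chi_\O+h\chi_\omega,& y(0)=0,\\[2pt]
\L^*S=y\chi_{\O_d},& S(T)=0,\\[2pt]
\L p=0,& \gamma p(0)=S(0),\\[2pt]
\L^*q=(y-z_d+p)\chi_{\O_d},& q(T)=0.
\end{array}\right.
\end{equation}
The function $J_1(h;v^\gamma(h),\cdot)$ has the unique maximizer $g^\gamma(h)=p(0)$.

(b) If $\gamma=0$ and $\omega\subset\O$, Problem \ref{pb1} has a unique solution. It satisfies $v^0(h)=-q/\mu$ in $\O_T$ and \eqref{os}, where the condition on $p(0)$ is read as $S(0)=0$, and $p,q$ are solutions on $(\varepsilon,T)$ for every $\varepsilon\in(0,T)$.
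\end{theorem}

For the leader we use the weight
\[
\kappa(t)=\exp\big(-K(T-t)^{-4}\big),\qquad K>0,
\]
and the geometric condition
\begin{equation}\label{G}
\Omega\cap\partial(\O\cap\O_d)\subset\overline\omega. \tag{G}
\end{equation}

\begin{theorem}\label{theo2}
Let $\omega,\O,\O_d$ be intervals with $\omega\subset\O$ and $\omega\cap\O_d\ne\emptyset$. Let $a_0\in L^\infty(Q)$ and $\mu>0$.

(a) Suppose that \eqref{G} holds. If $\O\cap\O_d\not\subset\omega$, suppose also that $a_0$ is independent of $t$ for $t$ close to $T$. Then there exist $K,C>0$ such that, for every $\gamma\ge0$ and every $z_d$ with $z_d/\kappa\in L^2(\O_d^T)$, Problem \ref{pb2} has a unique solution $\hat h^\gamma$, and
\begin{equation}\label{cost}
\|\hat h^\gamma\|_{L^2(\omega_T)}\le C\|z_d/\kappa\|_{L^2(\O_d^T)}.
\end{equation}

(b) Suppose that \eqref{G} fails, and let $\gamma\ge0$. If $z_d\ge0$, $z_d\not\equiv0$ and $z_d/\kappa\in L^2(\O_d^T)$ for some $K>0$, then no $h\in L^2(\omega_T)$ satisfies \eqref{null}.

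(c) Suppose that \eqref{G} fails, and let $\gamma\ge0$. If $z_d$ vanishes for $t$ close to $0$ and for $t$ close to $T$, then Problem \ref{pb2} is solvable if and only if
\begin{equation}\label{orth}
\int_{\O_d^T}z_d\,y(0;0,g)\,dx\,dt=0\qquad\mbox{for all }g\in L^2(\Omega).
\end{equation}
\end{theorem}

Condition \eqref{G} holds, for example, if $\O_d\subset\omega$, or if $\O=\O_d=\Omega$ and $\omega$ is any interval.

The obstruction disappears if the leader steers the state issued from the worst datum $g^\gamma(h)$. This objective is the analogue of the one in robust Stackelberg control \cite{HT}, where the state under the worst disturbance is controlled.

\begin{theorem}\label{theo3}
Let $\omega,\O,\O_d$ be arbitrary nonempty open sets with $\omega\cap\O_d\neq\emptyset$. Let $a_0\in L^\infty(Q)$ and $\mu>0$. There exist $K,C>0$ such that, for every $\gamma>0$ and every $z_d$ with $z_d/\kappa\in L^2(\O_d^T)$, there is a unique control $h$ of least norm with
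\[
y(T,\cdot\,;h;v^\gamma(h),g^\gamma(h))=0\quad\mbox{in }\Omega.
\]
This control satisfies the bound \eqref{cost}.
\end{theorem}

In both theorems $K$ and $C$ depend only on $T,k,a_0,\mu$ and the three sets.

\begin{remark}
Theorem \ref{theo2}(b) contradicts \cite[Theorem 1.2]{DKF}. Take $k(x)=\sqrt x$, $a_0=1$, $\omega=(1/4,1/2)$, $\O=\O_d=(1/4,3/4)$ and $z_d=\chi_{\{t<T/2\}}$. The hypotheses of that theorem hold, but \eqref{null} is impossible for all $\mu$ and $\gamma$. The gap is in the proof of \cite[Proposition 4.5]{DKF}. There the forward adjoint state on $(0,T/2)$ is estimated by the backward one on $(0,T/2)$, although its initial value depends on the backward state over all of $(0,T)$.
\end{remark}

\begin{remark}
Several ideas come from insensitizing control. Eliminating one adjoint component by a local estimate is due to de Teresa \cite{dT}, and obstructions for forward--backward systems appear in \cite{dT,dTZ,ELP}. Using the state as a control for the second equation is the fictitious control idea \cite{GP}. It is used in \cite{ELP} when the boundary of the observation set lies in the control region. Our proof of (b) follows the blow-up and Liouville scheme of regularity theory \cite{Simon}.
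\end{remark}

Section \ref{well} collects classical facts, and Section \ref{low} treats Problem \ref{pb1}. The Carleman and observability inequalities are proved in Section \ref{carl}, and Theorems \ref{theo2} and \ref{theo3} in Section \ref{res}. Section \ref{conc} contains closing remarks. The local lemma behind the obstruction is proved in the Appendix.

\section{Well-posedness and classical results}\label{well}

Following \cite{ACF}, we assume that $k\in C([0,1])\cap C^1((0,1])$, $k(0)=0$, $k>0$ on $(0,1]$ and $xk'\le\tau k$, and that one of the following holds.
\begin{itemize}
\item \emph{Weak degeneracy:} $\tau\in[0,1)$. The boundary condition is $y(t,0)=0$.
\item \emph{Strong degeneracy:} $\tau\in[1,2)$, $k\in C^1([0,1])$, and $k(x)/x^\theta$ is nondecreasing near $0$ for some $\theta\in(1,\tau]$ if $\tau>1$, or some $\theta\in(0,1)$ if $\tau=1$. The boundary condition is $(ky_x)(t,0)=0$.
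\end{itemize}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and we omit $dx\,dt$ from now on. Let $H^1_k$ be the space of $u\in L^2(\Omega)$, locally absolutely continuous on $(0,1]$, with $\sqrt k\,u_x\in L^2(\Omega)$, $u(1)=0$, and also $u(0)=0$ in the weakly degenerate case. The form $\int_\Omega ku_xw_x$ on $H^1_k$ defines the nonnegative self-adjoint operator $Au=-(ku_x)_x$.

For $f\in L^2(Q)$ and $g\in L^2(\Omega)$, the problem $\L u=f$, $u(0)=g$ has a unique solution in
\[
\mathcal H=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_k).
\]
It belongs to $H^1(\varepsilon,T;L^2(\Omega))\cap L^2(\varepsilon,T;D(A))\cap C([\varepsilon,T];H^1_k)$ for $\varepsilon>0$, and for $\varepsilon=0$ if $g=0$, with continuous dependence on the data. The same holds for $\L^*$ after reversing time, and
\begin{equation}\label{green}
\frac d{dt}(u,w)=(\L u,w)-(u,\L^*w).
\end{equation}
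A \emph{free solution} is a function $\pi\in\mathcal H$ with $\L\pi=0$.

Set $Q_r(t_0,x_0)=(t_0-r^2,t_0)\times(x_0-r,x_0+r)$. On such a cylinder, $H^{1,2}$ is the space of $u$ with $u,u_t,u_x,u_{xx}\in L^2$. It embeds compactly in the continuous functions on the closed cylinder. We use the following known results.

\begin{prop}\label{tools}
(i) \emph{(Interior estimate \cite{Lieb}.)} Suppose that the diffusion coefficient is $C^1$ and bounded below by a positive constant on $Q_{2R}$. Then, for $u\in H^{1,2}(Q_{2R})$,
\[
\|u\|_{H^{1,2}(Q_R)}\le C\big(\|u\|_{L^2(Q_{2R})}+\|\L u\|_{L^2(Q_{2R})}\big),
\]
where $C$ depends only on $R$ and the bounds on the coefficients. The same holds for $\L^*$ if $u$ vanishes at the final time of the cylinder.

(ii) \emph{(Strong unique continuation \cite[Theorem 2]{EFV}.)} Let $\L u=0$ on $(t_1,t_0]\times\Omega$ and $x_0\in\Omega$. If $u(t_0,x)=O(|x-x_0|^m)$ for every $m$, then $u(t_0,\cdot)=0$ in $\Omega$.

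(iii) \emph{(Backward uniqueness \cite{BT}.)} If $\L u=0$ on $(t_1,T]\times\Omega$ and $u(T)=0$, then $u=0$ there.

(iv) \emph{(Strong maximum principle \cite{Lieb}.)} If $\L^*u=f\in L^2(Q)$, $u(T)=0$, $f\ge0$ and $f\not\equiv0$, then $u(0,x)>0$ for all $x\in\Omega$.
\end{prop}

\section{Study of Problem \ref{pb1}: low-regret and no-regret problems}\label{low}

\subsection{Reformulation of the optimization problem}

For $y=y(h;v,0)$, define $S$ by the second line of \eqref{os}, and define $Z$ by
\begin{equation}\label{Z}
\L^*Z=z_d\chi_{\O_d},\qquad Z(T)=0.
\end{equation}
By \eqref{green}, condition \eqref{orth} means $Z(0)=0$. Expanding the squares and using \eqref{green}, we obtain as in \cite{DKF}
\[
J_1(h;v,g)=J(h;v,0)-\|z_d\|^2_{L^2(\O_d^T)}+2(g,S(0))-\gamma\|g\|^2 .
\]
If $\gamma>0$, the maximum is attained only at $g=S(0)/\gamma$, and the follower minimizes $J(h;v,0)+\gamma^{-1}\|S(0)\|^2$. If $\gamma=0$, the follower minimizes $J(h;v,0)$ under the constraint $S(0)=0$.

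Let $\mathcal B$ be the linear part of the affine map $v\mapsto S(0)$. Then $\mathcal B^*g=w_g|_{\O_T}$, where
\[
\L\pi_g=0,\quad\pi_g(0)=g,\qquad \L^*w_g=\pi_g\chi_{\O_d},\quad w_g(T)=0.
\]
The gradient of $\frac12J(h;\cdot,0)$ at $v$ is $\mu v+(S-Z)|_{\O_T}$.

\subsection{Proof of Theorem \ref{theo1}}

\textbf{Step 1.} Let $\gamma>0$. The functional is continuous, strictly convex and coercive. Its Euler equation is $\mu v+S-Z+w_g=0$ in $\O_T$, with $g=S(0)/\gamma$. This gives (a), with $p=\pi_g$ and $q=S-Z+w_g$.

\medskip\noindent
\textbf{Step 2.} Let $\gamma=0$ and $\omega\subset\O$. The constraint defines a closed affine set, which contains $-h\chi_\omega$. Hence there is a unique minimizer, characterized by
\begin{equation}\label{nr}
S(0)=0,\qquad \mu v+(S-Z)|_{\O_T}\in(\ker\mathcal B)^\perp=\overline{\operatorname{Ran}\mathcal B^*}.
\end{equation}
Choose $g_n$ with $w_{g_n}\to-(\mu v+S-Z)$ in $L^2(\O_T)$. We apply Theorem \ref{inter} below, whose proof is independent of this section, with $b=0$ to the differences of the pairs $(w_{g_n},\pi_{g_n})$. It shows that $\pi_{g_n}(t)$ converges in $L^2(\Omega)$ for each $t\in(0,T)$. Thus $(w_{g_n},\pi_{g_n})$ converges on every $[\varepsilon,T]$ to a pair $(w,p)$ with $\L p=0$, $\L^*w=p\chi_{\O_d}$ and $w(T)=0$. Setting $q=S-Z+w$ proves (b). \qed

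\section{Carleman inequality}\label{carl}

We treat both objectives together through a parameter $\nu$, equal to $0$ for Theorem \ref{theo2} and to $1$ for Theorem \ref{theo3}. For $\gamma>0$ and $\rho_T\in L^2(\Omega)$, the adjoint system is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\L^*\rho=(\phi+\psi)\chi_{\O_d},&\rho(T)=\rho_T,\\[2pt]
\L\phi=-\frac1\mu\rho\chi_\O,&\phi(0)=0,\\[2pt]
\L^*\zeta=\phi\chi_{\O_d},&\zeta(T)=\nu\rho_T,\\[2pt]
\L\psi=0,&\gamma\psi(0)=\zeta(0).
\end{array}\right.
\end{equation}
It has a unique solution. Indeed, replace the source of $\phi$ by $f\chi_\O$ and solve successively for $\phi,\zeta,\psi,\rho$. Then $\rho|_{\O_T}=\Lambda f+f_0$, where $f_0$ depends only on $\rho_T$. Taking $\rho_T=0$ and using \eqref{green} gives $\int_{\O_T}f\Lambda f=\int_{\O_d^T}\phi^2+\gamma\|\psi(0)\|^2\ge0$. So the Lax--Milgram lemma applies to $(\mu+\Lambda)f=-f_0$.

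With $\varrho=\phi+\psi$ and $b=-\chi_\O/\mu$, we have
\begin{equation}\label{loc}
\L^*\rho=\varrho\chi_{\O_d},\qquad\L\varrho=b\rho,\qquad\rho,\varrho\in\mathcal H.
\end{equation}
Throughout this section $N=\|\rho\|_{L^2(\omega_T)}$, $\vartheta(t)=t(T-t)$ and $\Theta=\vartheta^{-4}$. We recall two Carleman estimates.

\begin{prop}\label{known}
Let $u\in\mathcal H$ satisfy $\pm u_t+Au=f\in L^2(Q)$.

(i) \emph{(\cite{ACF}; see also \cite{CMV}.)} There is a weight $\varphi=c_1\Theta(t)\big(\int_0^x\frac{x'}{k(x')}dx'-c_2\big)$, with $c_1>0$ and $c_2>\int_0^1\frac{x'}{k(x')}dx'$, such that, if $u$ vanishes near $x=1$,
\[
\int_Q\Big(s\Theta ku_x^2+s^3\Theta^3\frac{x^2}ku^2\Big)e^{2s\varphi}\le C\int_Qf^2e^{2s\varphi}\qquad(s\ge s_0).
\]

(ii) \emph{(\cite{FI}.)} Given $\alpha\in(0,1)$, there is a weight $\Phi=\Psi(x)/\vartheta(t)$, with $\Psi$ continuous and negative on $[0,1]$, such that, if $u$ vanishes for $x\le\alpha$,
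\[
s^3\int_Qu^2e^{2s\Phi}\le C\int_Qf^2e^{2s\Phi}\qquad(s\ge s_0).
\]
\end{prop}

Statement (ii) is the usual estimate on $(\alpha/2,1)$, observed where $u=0$. The regularity $k\in C^1$ suffices, because the variable $\int_x^1k^{-1/2}$ turns the operator into the heat operator with a bounded drift.

\subsection{An intermediate Carleman estimate}

We first estimate $\varrho$ locally by $\rho$. It matters later that the weight does not vanish at $t=T$.

\begin{lemma}\label{local}
Let $b\in L^\infty(\Omega)$, let $I\subset\omega\cap\O_d$ be an open interval with $\overline I\subset\Omega$, and set $\delta(t,x)=\min\{\sqrt t,\operatorname{dist}(x,\partial I)\}$. Every solution of \eqref{loc} satisfies
\[
\int_0^T\!\!\int_I\delta^4\varrho^2\le C\int_0^T\!\!\int_I\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $Q_{2r}(t_0,x_0)\subset(0,T)\times I$ with $t_0>4r^2$. Define $\tilde\rho$ and $\tilde\varrho$ on $Q_2=Q_2(0,0)$ by evaluating $\rho$ and $r^2\varrho$ at $(t_0+r^2t,x_0+rx)$. They solve $\tilde\L^*\tilde\rho=\tilde\varrho$ and $\tilde\L\tilde\varrho=r^4\tilde b\tilde\rho$, with coefficients controlled uniformly in the cylinder. Proposition \ref{tools}(i), applied to the second equation, and the first equation give respectively
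\[
\|\tilde\varrho\|_{H^1(Q_1)}\le C\big(\|\tilde\varrho\|_{L^2(Q_2)}+\|\tilde\rho\|_{L^2(Q_2)}\big),\qquad
\|\tilde\varrho\|_{H^{-2}(Q_1)}\le C\|\tilde\rho\|_{L^2(Q_1)} .
\]
Ehrling's lemma for $H^1\Subset L^2\subset H^{-2}$ then yields, for every $\varepsilon>0$,
\begin{equation}\label{ehr}
r^4\int_{Q_r}\varrho^2\le\varepsilon r^4\int_{Q_{2r}}\varrho^2+C_\varepsilon\int_{Q_{2r}}\rho^2 .
\end{equation}
Consider the dyadic cylinders $Q_r(t_0,x_0)$ with $r=2^{-n}$, $t_0=T-ir^2>0$ and $x_0=(2l+1)r\in I$, where $n,i,l$ are nonnegative integers. Keep the maximal ones among those with $4r\le\delta(t_0,x_0)$. They are disjoint and cover $(0,T)\times I$ up to a null set. On their doubles $\delta$ is comparable to $r$, so the doubles have bounded overlap. Summing \eqref{ehr} gives
\[
\int_0^T\!\!\int_I\delta^4\varrho^2\le C\varepsilon\int_0^T\!\!\int_I\delta^4\varrho^2+CC_\varepsilon\int_0^T\!\!\int_I\rho^2 .
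\]
It remains to take $\varepsilon$ small.
\end{proof}

\begin{theorem}\label{inter}
Let $b\in L^\infty(\Omega)$. There are constants $K_0$, $C$ and $C(t)$ such that every solution of \eqref{loc} satisfies
\begin{equation}\label{car}
\int_Qe^{-K_0\Theta}(\rho^2+\varrho^2)\le CN^2,\qquad
\|\rho(t)\|+\|\varrho(t)\|\le C(t)N\quad(0<t<T).
\end{equation}
\end{theorem}

\begin{proof}
Choose $I$ as in Lemma \ref{local}, an interval $[\alpha,\beta]\subset I$, and $\xi_0\in C_c^\infty(I)$ equal to $1$ on $[\alpha,\beta]$. Multiply the equations \eqref{loc} by $\vartheta^3\xi_0^2\rho$ and $\vartheta^3\xi_0^2\varrho$ and integrate by parts. Together with Lemma \ref{local}, this gives
\begin{equation}\label{cacc}
\int_0^T\!\!\int_\alpha^\beta\vartheta^3(\rho^2+\rho_x^2+\varrho^2+\varrho_x^2)
\le C\int_0^T\!\!\int_{\operatorname{supp}\xi_0}\vartheta^2(\rho^2+\varrho^2)\le CN^2 .
\end{equation}

Since $k(x)\ge k(1)x^2$, Hardy's inequality gives $\int_\Omega w^2\le4\int_\Omega x^2w_x^2\le C\int_\Omega kw_x^2$ whenever $w(1)=0$. Taking $w=ue^{s\varphi}$, we see that Proposition \ref{known}(i) implies
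\[
s\int_Qu^2e^{2s\varphi}\le C\int_Qf^2e^{2s\varphi}.
\]
Let $\xi$ be smooth, equal to $0$ on $[0,\alpha]$ and to $1$ on $[\beta,1]$. Apply the last estimate to the pair $(u_1,u_2)=(1-\xi)(\rho,\varrho)$, and Proposition \ref{known}(ii) to the pair $(u_1,u_2)=\xi(\rho,\varrho)$. For each pair, both sources are bounded by
\[
C(|u_1|+|u_2|)+C\chi_{(\alpha,\beta)}(|\rho|+|\rho_x|+|\varrho|+|\varrho_x|).
\]
Fix $s$ large enough to absorb the first term. Both $e^{2s\varphi}$ and $e^{2s\Phi}$ lie between $e^{-K_0\Theta}$ and $C\vartheta^3$ for suitable $K_0$ and $C$. So \eqref{cacc} proves the first inequality in \eqref{car}. The second follows from the first and the energy estimates on a compact time interval around $t$.
\end{proof}

\subsection{An estimate at the final time}

Theorem \ref{inter} gives no control of $\rho(T)$. Condition \eqref{G} enters only through the next result.

\begin{prop}\label{final}
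Under the hypotheses of Theorem \ref{theo2}(a), there are a set $\Sigma\subset\Omega$ of at most two points and a constant $C$ such that
\[
|(\rho(T),\pi(T))|\le CN\|\pi(T/2)\|
\]
for every solution of \eqref{loc} with $b=-\chi_\O/\mu$ and every free solution $\pi$ with $\pi(T,\cdot)=0$ on $\Sigma$.
\end{prop}

\begin{proof}
We may assume $\|\pi(T/2)\|=1$. Take $\alpha,\beta,\xi$ as in the previous proof. We estimate $(\rho(T),\xi\pi(T))$; the term with $1-\xi$ is discussed at the end.

\medskip\noindent
\textbf{Step 1. Reduction to a construction.} Fix $T/2<T_0<T_1<T_2<T$. If $\O\cap\O_d\not\subset\omega$, choose $T_0$ so that $a_0$ is independent of $t$ on $(T_0,T)$. Let $\eta(t)$ be smooth, equal to $0$ for $t\le T_1$ and to $1$ for $t\ge T_2$. On $D=(T_1,T)\times(\alpha,1)$ we shall construct $Y,W$, bounded by $C$ in $H^{1,2}(D)$ and zero at $x=1$, with $Y(T)=\pi(T)$ and $W(T)=0$. Set
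\[
F=\L Y+\tfrac1\mu W\chi_\O,\qquad G=\L^*W-Y\chi_{\O_d}.
\]
By \eqref{green} and \eqref{loc},
\[
(\rho(T),\xi\pi(T))=\int_D\rho\big[\L(\eta\xi Y)+\tfrac1\mu\eta\xi W\chi_\O\big]
+\int_D\varrho\big[\L^*(\eta\xi W)-\eta\xi Y\chi_{\O_d}\big].
\]
The terms containing $\eta'$ are supported in $T_1\le t\le T_2$, so they are bounded by $CN$ by Theorem \ref{inter}. The terms containing derivatives of $\xi$ are supported in $[T_1,T]\times[\alpha,\beta]$, so they are bounded by $CN$ by Lemma \ref{local}. It therefore suffices to arrange that
\begin{equation}\label{goal}
\int_D\big(|\rho F|+|\varrho G|\big)\le CN .
\end{equation}
Let $\omega^+,o^+,d^+$ be the right endpoints of $\omega,\O,\O_d$. By \eqref{G}, $\min\{o^+,d^+\}$ is at most $\omega^+$ or equals $1$. Since $\omega\subset\O$, the following three cases are exhaustive.

\medskip\noindent
\textbf{Step 2. The case $o^+=\omega^+$.} Take $Y=\pi$, and let $W$ solve $\L^*W=\pi\chi_{\O_d}$, $W(T)=0$ on $(T_1,T)\times\Omega$. Then $G=0$, and in $D$ the function $F=W\chi_\O/\mu$ vanishes outside $\omega_T$. Hence \eqref{goal} holds.

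\medskip\noindent
\textbf{Step 3. The case $\omega^+<o^+=d^+=1$.} Here $\O\cap\O_d\not\subset\omega$, so $\mathcal A=A+a_0$ is a fixed self-adjoint operator, bounded below, for $t>T_0$. Put $\Gamma=(\mathcal A^2+\mu^{-1})^{1/2}$ and
\[
W(t)=\Gamma^{-1}\sinh\big((T-t)\Gamma\big)\pi(T),\qquad Y=\L^*W .
\]
We have $\pi(T)=e^{-(T-T_0)\mathcal A}\pi(T_0)$, and $\Gamma-\mathcal A$ is bounded. By the spectral theorem, $W$ is smooth on $[T_1,T]$ with values in $D(\mathcal A^2)$, with the required bounds. Moreover $Y(T)=\pi(T)$ and $\L Y=(\mathcal A^2-\partial_t^2)W=-W/\mu$. Since $\chi_\O=\chi_{\O_d}=1$ on $(\alpha,1)$, we get $F=G=0$ in $D$.

\medskip\noindent
\textbf{Step 4. The case $d^+\le\omega^+<o^+$.} Put $c=d^+$, which lies in $\Omega$, and include $c$ in $\Sigma$. Write $\ell=c-x$. For $\alpha<x<c$ define
\[
P(t,x)=-\int_x^c\frac1{k(x')}\int_{x'}^c\pi(t,x'')\,dx''\,dx',\qquad R(t,x)=P(T,x)\,e^{-(T-t)/\ell^2}.
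\]
Then $-(kP_x)_x=\pi$, and $P=P_x=0$ at $x=c$. Take $Y=\pi$, and take $W=P-R$ for $x<c$ and $W=0$ for $x\ge c$.

We use Hardy's inequality in $L^2(\alpha,c)$: for $j\ge0$, the norm of $\ell^{-j-1}\int_x^cf$ is at most twice that of $\ell^{-j}f$. It shows that $P/\ell^2$ and $P_t/\ell^2$ are bounded by $C$ in $L^2((T_1,T)\times(\alpha,c))$. Since $\pi(T,c)=0$, it also bounds $\pi(T)/\ell$ in $L^2(\alpha,c)$. As $kP_{xx}=-\pi-k'P_x$, it follows that
\[
H=\frac{|P(T)|}{\ell^3}+\frac{|P_x(T)|}{\ell^2}+\frac{|P_{xx}(T)|}{\ell}
\]
is bounded by $C$ in $L^2(\alpha,c)$. Differentiating $R$ gives
\[
\ell^{-2}\big(|R|+|R_t|+|R_x|+|R_{xx}|\big)\le C\ell^{-1}e^{-(T-t)/(2\ell^2)}H(x),
\]
and the time integral of the square of the right side is at most $CH(x)^2$.

Thus $W$ is bounded in $H^{1,2}(D)$, because $W=W_x=0$ at $x=c$. Also $W(T)=0$. The function $G$ vanishes for $x>c$ and equals $-P_t+a_0P-\L^*R$ for $x<c$, so $G/\ell^2$ is bounded in $L^2$. Apply Lemma \ref{local} on $(\alpha',c)$, where $\alpha'<\alpha$ lies in $\omega\cap\O_d$. It bounds $\ell^2\varrho$ by $CN$ in $L^2((T_1,T)\times(\alpha,c))$. Finally $F=W\chi_\O/\mu$ vanishes outside $\omega_T$. This proves \eqref{goal}.

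\medskip
For $1-\xi$ we repeat the argument on $(T_1,T)\times(0,\beta)$ with the left endpoints, which may add a second point to $\Sigma$. The degeneracy causes no difficulty. Near $x=0$, each of $Y,W$ is either zero or the restriction of a function bounded in $H^1(T_1,T;L^2(\Omega))\cap L^2(T_1,T;D(A))$, and this is all that Step 1 needs there.
\end{proof}

\subsection{An observability inequality uniform in $\gamma$}

\begin{prop}\label{obs}
Let $\mu>0$. Suppose either that $\nu=1$, or that $\nu=0$ and the hypotheses of Theorem \ref{theo2}(a) hold. There exist $K,C>0$ such that, for all $\gamma>0$ and $\rho_T\in L^2(\Omega)$, the solution of \eqref{adj} satisfies
\[
\int_Q\kappa^2\phi^2\le C\int_{\omega_T}\rho^2 .
\]
\end{prop}

\begin{proof}
Put $t_0=T/2$. For $\sigma\in(0,t_0)$ set
\[
X=\|\rho\|_{L^2((0,t_0)\times\O)},\qquad E=N+\|\rho(\sigma)\|+\|\varrho(\sigma)\|+\sqrt\sigma X .
\]
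All constants are independent of $\gamma$, and of $\sigma$ until it is fixed in Step 3. Duhamel's formula gives $\|\phi(t)\|\le C\sqrt\sigma X$ for $t\le\sigma$. Since $\psi=\varrho-\phi$ is a free solution, and by \eqref{car} at $t_0$, we deduce
\begin{equation}\label{E}
\sup_{[0,\sigma]}\|\phi\|+\sup_{[\sigma,T]}\|\psi\|+\|\phi(t_0)\|+\|\rho(t_0)\|\le CE .
\end{equation}

\noindent
\textbf{Step 1. An energy identity.} For a free solution $\pi$ and $t\in(0,T)$, formula \eqref{green} gives
\begin{align}
\gamma(\psi(0),\pi(0))&=\int_{\O_d^T}\phi\pi+\nu(\rho_T,\pi(T)),\label{i1}\\
(\rho(t),\pi(t))&=(\rho_T,\pi(T))+\int_t^T\!\!\int_{\O_d}(\phi+\psi)\pi.\nonumber
\end{align}
Eliminating the integral of $\phi\pi$ over $(t,T)$, we find
\begin{equation}\label{i2}
\gamma(\psi(0),\pi(0))+\int_t^T\!\!\int_{\O_d}\psi\pi-\int_0^t\!\!\int_{\O_d}\phi\pi
=(\rho(t),\pi(t))-(1-\nu)(\rho_T,\pi(T)).
\end{equation}
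Applying \eqref{green} to $\phi$ and $\rho$ gives
\begin{equation}\label{i3}
\frac{X^2}\mu+\int_0^{t_0}\!\!\int_{\O_d}(\phi^2+\phi\psi)=-(\rho(t_0),\phi(t_0)).
\end{equation}
Add \eqref{i3} to \eqref{i2} with $t=t_0$ and $\pi=\psi$. The mixed terms cancel, leaving
\begin{multline}\label{i4}
\gamma\|\psi(0)\|^2+\frac{X^2}\mu+\int_0^{t_0}\!\!\int_{\O_d}\phi^2+\int_{t_0}^T\!\!\int_{\O_d}\psi^2\\
=(\rho(t_0),\psi(t_0)-\phi(t_0))-(1-\nu)(\rho_T,\psi(T)).
\end{multline}

\noindent
\textbf{Step 2. The terminal term.} Let $\nu=0$, and let $\Sigma$ be given by Proposition \ref{final}. For $c\in\Sigma$ and every free solution $\pi$, we have $|\pi(T,c)|\le C\|\pi(t_0)\|$. Hence there is a free solution $\pi_c$ with $(\pi(0),\pi_c(0))=\pi(T,c)$ for all free $\pi$. Projecting $\psi(0)$ orthogonally onto the span of the $\pi_c(0)$, we can write
\[
\psi=\psi^0+\sum_{c\in\Sigma}m_c\pi_c,\qquad \psi^0(T,\cdot)|_\Sigma=0,\qquad
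|m_c|\le C\max_{\Sigma}|\psi(T,\cdot)|\le CE .
\]
Proposition \ref{final} gives $|(\rho_T,\psi^0(T))|\le CE^2$. Identity \eqref{i2} with $t=\sigma$ and $\pi=\pi_c$, together with \eqref{E}, gives
\[
|(\rho_T,\pi_c(T))|\le\gamma|\psi(T,c)|+CE\le C(1+\gamma)E .
\]
Therefore $|(\rho_T,\psi(T))|\le C(1+\gamma)E^2$.

\medskip\noindent
\textbf{Step 3. Conclusion.} For both values of $\nu$, \eqref{i4} now yields
\[
\gamma\|\psi(0)\|^2+X^2/\mu\le C(1+\gamma)E^2 .
\]
If $\gamma\le1$, this gives $X\le CE$. If $\gamma>1$, it gives $\|\psi(0)\|\le CE$. Then \eqref{i3} and the inequality $\phi^2+\phi\psi\ge-\psi^2/4$ again give $X\le CE$.

Fix $\sigma$ so that $C\sqrt\sigma\le1/2$ in this last bound. By \eqref{car} at $t=\sigma$, we obtain $X+E\le CN$. Hence $\|\phi(t)\|\le CN$ on $(0,t_0)$ and $\|\psi(t)\|\le CN$ on $(t_0,T)$. On $(t_0,T)$ we write $\phi=\varrho-\psi$ and use \eqref{car}, choosing $K$ so that $\kappa^2\le e^{-K_0\Theta}$ there.
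\end{proof}

\section{Resolution of Problem \ref{pb2}: null controllability problem}\label{res}

\subsection{Proof of Theorems \ref{theo2}(a) and \ref{theo3}}

\textbf{Step 1. The case $\gamma>0$.} Applying \eqref{green} to the pairs $(y,\rho)$ and $(\phi,q)$ from \eqref{os} and \eqref{adj}, we get
\[
(y(T),\rho_T)=\int_{\omega_T}h\rho+\int_{\O_d^T}(p\phi-y\psi-z_d\phi).
\]
By \eqref{green} and \eqref{i1},
\[
\int_{\O_d^T}y\psi=(S(0),\psi(0))=\gamma(p(0),\psi(0))=\int_{\O_d^T}p\phi+\nu(p(T),\rho_T).
\]
Thus
\begin{equation}\label{dual}
(y(T)+\nu p(T),\rho_T)=\int_{\omega_T}h\rho-\int_{\O_d^T}z_d\phi .
\end{equation}
By Proposition \ref{obs}, the linear form $\rho|_{\omega_T}\mapsto\int_{\O_d^T}z_d\phi$ is well defined, with norm at most $C\|z_d/\kappa\|_{L^2(\O_d^T)}$. By the Riesz theorem there is an $h$ with this bound for which the right side of \eqref{dual} vanishes for all $\rho_T$. Since $y+\nu p=y(h;v^\gamma(h),\nu g^\gamma(h))$, this $h$ achieves the objective.

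\medskip\noindent
\textbf{Step 2. The case $\gamma=0$ of Theorem \ref{theo2}(a).} Let $\gamma_n\to0^+$, let $h_n$ be given by Step 1, and put $v_n=v^{\gamma_n}(h_n)$. Comparing $v_n$ with $-h_n\chi_\omega$ gives
\[
\mu\|v_n\|^2_{L^2(\O_T)}+\gamma_n^{-1}\|S_n(0)\|^2\le\|z_d\|^2_{L^2(\O_d^T)}+\mu\|h_n\|^2_{L^2(\omega_T)}.
\]
The right side is bounded, so a subsequence of $(h_n,v_n)$ converges weakly to some $(h,v)$. The corresponding states satisfy $y(T)=0$ and $S(0)=0$, and $h$ obeys \eqref{cost}. Each $\mu v_n+(S_n-Z)|_{\O_T}$ lies in $\operatorname{Ran}\mathcal B^*$, whose closure is weakly closed. Hence \eqref{nr} holds and $v=v^0(h)$.

\medskip
In every case the follower depends continuously and affinely on $h$. The successful leaders therefore form a nonempty closed affine set, which has a unique element of least norm. \qed

\subsection{Proof of Theorem \ref{theo2}(b) and (c)}

We use the following lemma, proved in the Appendix.

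\begin{lemma}\label{edge}
Let $x_0\in\Omega$ and $Q_r=Q_r(T,x_0)$, with $\overline{Q_{r_0}}\subset(0,T]\times\Omega$. Let $\chi_1,\chi_2$ both equal $1$ on one side of $x_0$. On the other side, let them equal constants $\epsilon_1,\epsilon_2\in\{0,1\}$ with $\epsilon_1\epsilon_2=0$. Let $c\in\R$, and let $u,w,\pi\in H^{1,2}(Q_{r_0})$ satisfy
\[
\L u=\chi_1w,\qquad\L^*w=\chi_2(\pi+cu)+e,\qquad\L\pi=f,\qquad u(T)=w(T)=0,
\]
where $\|e\|_{L^2(Q_r)}=O(r^m)$ for every $m$. Then $\pi(T,x_0)=0$. If $f=0$, then $\pi(T,x)=O(|x-x_0|^m)$ for every $m$.
\end{lemma}

Since \eqref{G} fails, the interval $\O\cap\O_d$ has an endpoint $x_0\in\Omega\setminus\overline\omega$. Near $x_0$ the leader does not act, and $\chi_\O,\chi_{\O_d}$ have the form required in Lemma \ref{edge}. In Steps 1 and 2, let $z_d$ be as in (b) or (c), and suppose that $h$ satisfies \eqref{null}. Let $(y,S,p,q)$ be given by Theorem \ref{theo1}.

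\medskip\noindent
\textbf{Step 1. The final time.} Apply Lemma \ref{edge} with
\[
(u,w,\pi)=(-\mu y,q,p),\quad(\chi_1,\chi_2)=(\chi_\O,\chi_{\O_d}),\quad c=-1/\mu,\quad e=-z_d\chi_{\O_d},\quad f=0 .
\]
The hypothesis on $e$ follows from $z_d/\kappa\in L^2(\O_d^T)$. So $p(T,\cdot)$ vanishes to infinite order at $x_0$. By Proposition \ref{tools}(ii) and (iii), $p=0$. Consequently $q=S-Z$ and $S(0)=0$, both for $\gamma>0$ and for $\gamma=0$.

\medskip\noindent
\textbf{Step 2. The initial time.} Near $x_0$ we now have
\[
\L^*S=\chi_{\O_d}y,\qquad\L y=\tfrac1\mu\chi_\O(Z-S),\qquad\L^*Z=z_d\chi_{\O_d},\qquad S(0)=y(0)=0 .
\]
These functions are of class $H^{1,2}$ near $x_0$ up to $t=0$. The change $t\mapsto T-t$ exchanges $\L$ and $\L^*$ and reflects the potential in time. After this change, Lemma \ref{edge} applies with
\[
(u,w,\pi)=(S,y,Z/\mu),\quad(\chi_1,\chi_2)=(\chi_{\O_d},\chi_\O),\quad c=-1/\mu,\quad e=0,\quad f=z_d\chi_{\O_d}/\mu .
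\]
It gives $Z(0,x_0)=0$. In case (b) this contradicts Proposition \ref{tools}(iv), which proves (b).

In case (c), $f=0$ for $r_0$ small, so $Z(0,\cdot)$ vanishes to infinite order at $x_0$. Proposition \ref{tools}(ii), with time reversed, gives $Z(0)=0$. This is \eqref{orth}.

\medskip\noindent
\textbf{Step 3. Sufficiency in (c).} Assume $Z(0)=0$. For $h\in L^2(\omega_T)$, let $(y,q)$ solve the first and last lines of \eqref{os} with $p=0$. For $\rho_T,\varrho_0\in L^2(\Omega)$, let $(\rho,\varrho)$ solve \eqref{loc} with $b=-\chi_\O/\mu$, $\rho(T)=\rho_T$ and $\varrho(0)=\varrho_0$. Both systems are uniquely solvable by the Lax--Milgram argument used for \eqref{adj}. Formula \eqref{green} gives
\[
(y(T),\rho_T)+(q(0),\varrho_0)=\int_{\omega_T}h\rho-\int_{\O_d^T}z_d\varrho .
\]
Since $z_d$ has compact support in time, Theorem \ref{inter} bounds the last integral by a constant times $\|\rho\|_{L^2(\omega_T)}$. The Riesz theorem therefore provides $h$ with $y(T)=q(0)=0$.

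Then $S=q+Z$ satisfies $S(0)=0$. So \eqref{os} holds with $p=0$ for every $\gamma>0$, and \eqref{nr} holds as well. Thus $v^\gamma(h)=-q/\mu$ for every $\gamma\ge0$, and \eqref{null} follows. The leader of least norm exists as before. \qed

\section{Concluding remarks}\label{conc}

For intervals with $\omega\subset\O$ and $\omega\cap\O_d\ne\emptyset$, and for time-independent potentials, Problem \ref{pb2} is solvable for all rapidly decaying targets exactly when \eqref{G} holds. The obstruction concerns exact controllability only. For $\gamma>0$, \eqref{dual} and Theorem \ref{inter} show that the attainable states $y(T)$ are dense in $L^2(\Omega)$ whether or not \eqref{G} holds.

We have not settled Problem \ref{pb2} when \eqref{G} holds, $\O\cap\O_d\not\subset\omega$ and the potential depends on time up to $T$. Nor have we classified the case of disconnected regions. Theorem \ref{theo3} is subject to neither restriction.

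\section{Appendix}

\subsection*{Proof of Lemma \ref{edge}}

The functions $u,w,\pi$ are continuous on $\overline{Q_{r_0}}$. Set
\[
M(r)=\sup_{Q_r}|\pi|+r^{-2}\sup_{Q_r}|w|+r^{-4}\sup_{Q_r}|u| .
\]
Let $m=1/2$ in general, and let $m>0$ be arbitrary if $f=0$. It suffices to prove $M(r)=O(r^m)$. Suppose that this fails.

\medskip\noindent
\textbf{Step 1. Blow-up.} As $M$ is continuous on $(0,r_0]$, there are $r_n\to0$ with
\[
r_n^{-m}M(r_n)=\max_{r_n\le r\le r_0}r^{-m}M(r)\longrightarrow\infty .
\]
Define
\[
(u_n,w_n,\pi_n)(t,x)=\frac1{M(r_n)}\big(r_n^{-4}u,\ r_n^{-2}w,\ \pi\big)(T+r_n^2t,\ x_0+r_nx).
\]
Write $Q'_R=Q_R(0,0)$. For $1\le R\le r_0/r_n$ we have
\begin{equation}\label{growth}
\sup_{Q_R'}|\pi_n|+R^{-2}\sup_{Q_R'}|w_n|+R^{-4}\sup_{Q_R'}|u_n|\le R^m,
\end{equation}
with equality for $R=1$. From now on the jump of $\chi_1,\chi_2$ is placed at $0$. Then
\[
\L_nu_n=\chi_1w_n,\qquad\L_n^*w_n=\chi_2(\pi_n+cr_n^4u_n)+e_n,\qquad\L_n\pi_n=f_n .
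\]
The diffusion coefficient of $\L_n$ tends to $k(x_0)$ locally in $C^1$, and its potential tends to $0$ uniformly. For fixed $R$, by the choice of $m$,
\[
\|e_n\|_{L^2(Q_R')}=\frac{\|e\|_{L^2(Q_{Rr_n})}}{r_n^{3/2}M(r_n)}\to0,\qquad
\|f_n\|_{L^2(Q_R')}=\frac{r_n^{1/2}\|f\|_{L^2(Q_{Rr_n})}}{M(r_n)}\to0 .
\]
Since $w_n(0,\cdot)=0$, Proposition \ref{tools}(i) bounds all three sequences in $H^{1,2}(Q_R')$. A subsequence converges, weakly in $H^{1,2}$ and uniformly, on every $Q_R'$.

We again call the limit $(u,w,\pi)$. By \eqref{growth} it is nonzero and has polynomial growth. Put $s=-t$, dilate $x$, and reflect it if necessary. On $\{s>0,\ x\in\R\}$ we obtain
\begin{equation}\label{lim}
-u_s-u_{xx}=\chi_1w,\qquad w_s-w_{xx}=\chi_2\pi,\qquad\pi_s+\pi_{xx}=0,\qquad u|_{s=0}=w|_{s=0}=0,
\end{equation}
with $\chi_i=1$ for $x>0$ and $\chi_i=\epsilon_i$ for $x<0$.

\medskip\noindent
\textbf{Step 2. Solving the limit system.} The function $\pi$ is an ancient solution of the heat equation with polynomial growth. By the interior derivative estimates it is a polynomial, and so it is determined by $\pi_0=\pi|_{s=0}$.

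For $\lambda$ in the sector $|\arg\lambda|<\arctan 1$, let $U,W,P$ be the integrals of $u,w,\pi$ against $e^{-\lambda^2s}ds$ on $(0,\infty)$. They are holomorphic in $\lambda$, have polynomial growth in $x$, and solve
\[
-\lambda^2U-U''=\chi_1W,\qquad\lambda^2W-W''=\chi_2P,\qquad\lambda^2P+P''=\pi_0 .
\]
In particular they are $C^1$ in $x$, and $P$ is a polynomial in $x$. The finite sums
\[
R=\sum_{j\ge0}\lambda^{-4j-4}\pi_0^{(4j)},\qquad
V=-\sum_{j\ge0}(-1)^j\big(\lfloor j/2\rfloor+1\big)\lambda^{-2j-6}\pi_0^{(2j)}
\]
are the polynomial solutions of $\lambda^2R-R''=P$ and $-\lambda^2V-V''=R$. Polynomial growth and $C^1$ matching at $x=0$ give
\[
W=\begin{cases}R+b_+e^{-\lambda x},&x>0,\\ \epsilon_2R+b_-e^{\lambda x},&x<0,\end{cases}
\qquad b_\pm=\frac{1-\epsilon_2}2\Big(\frac{R'(0)}\lambda\mp R(0)\Big).
\]
We claim that
\begin{equation}\label{U}
U=V-\frac{b_+}{2\lambda^2}e^{-\lambda x}\quad(x>0),\qquad U=-\frac{\epsilon_1b_-}{2\lambda^2}e^{\lambda x}\quad(x<0).
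\end{equation}
Since $\epsilon_1\epsilon_2=0$, the right sides are particular solutions of the equation for $U$. On each half-line, their difference from $U$ is $c_1(\lambda)e^{i\lambda x}+c_2(\lambda)e^{-i\lambda x}$, with $c_1,c_2$ holomorphic in the sector. Polynomial growth forces one coefficient to vanish for $\operatorname{Im}\lambda>0$ and the other for $\operatorname{Im}\lambda<0$. By analytic continuation both vanish identically, which proves \eqref{U}.

\medskip\noindent
\textbf{Step 3. The contradiction.} Continuity of $U$ and $U'$ at $0$ gives
\[
2\lambda^2V(0)=b_+-\epsilon_1b_-,\qquad2\lambda V'(0)=-b_+-\epsilon_1b_- .
\]
These are identities between polynomials in $1/\lambda$. Fix an integer $l\ge0$ and compare the coefficients of $\lambda^{-l-4}$, using the first identity if $l$ is even and the second if $l$ is odd. On the left, the coefficient has modulus $2(\lfloor l/4\rfloor+1)|\pi_0^{(l)}(0)|$. In each of $b_\pm$, it has modulus at most $\frac12|\pi_0^{(l)}(0)|$. Hence $\pi_0^{(l)}(0)=0$ for every $l$.

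So $\pi=0$, $R=V=0$ and $b_\pm=0$. It follows that $W=U=0$, and then $w=u=0$. This contradicts Step 1. \qed

\end{document}
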